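\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Quantum Shortest Paths in Expander Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional breadth first search finds a shortest path between \emph{most} pairs of nodes of a good expander in roughly $\sqrt n$ time. We study the cost of handling \emph{every} pair. A simple quantum algorithm, using quantum random access memory, does so in sublinear time in all expanders of constant degree and constant spectral gap, and in time $\tilde O(n^{2/3})$ in Ramanujan graphs of constant degree. Our main result is a lower bound with the same exponent for larger degrees. For $d$-regular graphs whose nontrivial eigenvalues are $O(\sqrt d)$, and $2^{(\lg n)^{2/3}}\le d\le n^{o(1)}$, the quantum query complexity of the problem is $n^{2/3\pm o(1)}$, while its classical query complexity is $n^{1-o(1)}$. The proof extends the acceptance probability of an algorithm to an analytic function, by running the algorithm against oracles that describe no graph.
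\end{abstract}

\section{Introduction}
A shortest path between two nodes $s,t$ of an undirected unweighted graph can often be found without reading most of the graph. Alon, Gr\o nlund, J\o rgensen and Larsen~\cite{AGJL} showed that spectral expansion explains this. An $(n,d,\lambda)$-graph is a simple $d$-regular graph on the nodes $[n]$ in which all adjacency eigenvalues other than the largest have absolute value at most $\lambda$. It is Ramanujan if $\lambda\le2\sqrt{d-1}$. They proved that for $\lambda=O(\sqrt d)$, every $s$ and most $t$, bidirectional breadth first search (BFS) visits $n^{1/2+O(1/\ln d)}$ nodes. They also proved that $\Omega(\sqrt n)$ queries are needed in random regular graphs of constant degree.

As they point out, this guarantee leaves out some pairs. For arbitrary $s$ and $t$, they find a path of logarithmic length, which need not be shortest. In this work we ask for the complexity of finding an exact shortest path between an arbitrary pair. As in~\cite{AGJL}, our algorithms query the $j$'th neighbor of a node, while our lower bounds allow \emph{node-incidence queries}, which return all neighbors of a node. Quantum algorithms may query in superposition. All algorithms may err with probability $1/3$.

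\paragraph{Shortest $s$-$t$ Path.}
We begin with a quantum algorithm that combines BFS with Grover search. For $d\ge3$ and $0<\lambda<d$, put
\[
\mu=d/\lambda+\sqrt{(d/\lambda)^2-1},\qquad \kappa=\ln(d-1)/\ln\mu .
\]
The notation $\tilde O$ hides powers of $\ln n$. Our time bounds assume that a classical table can be read in superposition. As bounds on the number of queries, they need no such assumption.

\begin{theorem}\label{thm:upper}
Given an $(n,d,\lambda)$-graph and any two nodes $s,t$, a quantum algorithm finds a shortest $s$-$t$ path in time $\tilde O(d\,n^{\kappa/(\kappa+1)})$. For every $s$ and $0<\delta<1$, time $\tilde O(d\,(n/\delta)^{\kappa/(\kappa+4)})$ suffices for at least $(1-\delta)n$ nodes $t$.
\end{theorem}

The first bound is sublinear for all constants $\lambda<d$. Ramanujan graphs have $\kappa=2$, so the exponents are $2/3$ for all pairs and $1/3$ for most pairs. For $\lambda=O(\sqrt d)$ and large $d$, both exponents grow by only $O(1/\ln d)$. The idea of searching against a precomputed table is due to Brassard, H\o yer and Tapp~\cite{BHT}, and was used for graph problems in~\cite{ABIKPV,Apers}.

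\paragraph{Lower Bounds.}
There are good reasons to hope for $\sqrt n$ in place of $n^{2/3}$. The linear quantum lower bound for connectivity in bounded degree graphs~\cite{DHHM} uses very long paths. In a graph with $m$ edges, Belovs' quantum walk~\cite{Belovs} distinguishes $\dist(s,t)\le\ell$ from $\dist(s,t)=\infty$ in $O(\sqrt{\ell m})$ steps. Weso\l owski and Piddock~\cite{WP} even find a shortest path in $\tilde O(\ell\sqrt m)$ steps, under a structural condition on the graph. Our main result shows that no such bound holds in general, even when the expansion is within a constant factor of optimal.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds for all sufficiently large even $n$ and all even $d$ with $2^{(\lg n)^{2/3}}\le d\le n^{1/(2C)}$. Any quantum algorithm that computes $\dist(s,t)$ for every pair of nodes in every $(n,d,C\sqrt d)$-graph makes at least $n^{2/3}/d^C$ node-incidence queries. Any classical randomized algorithm makes at least $n/d^C$.
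\end{theorem}

Together, the two theorems determine both exponents.

\begin{corollary}
For even $n,d$ with $2^{(\lg n)^{2/3}}\le d\le n^{o(1)}$, finding a shortest $s$-$t$ path in $(n,d,C\sqrt d)$-graphs has quantum query complexity $n^{2/3\pm o(1)}$ and randomized query complexity $n^{1-o(1)}$.
\end{corollary}

We do not prove the quantum lower bound for constant degree, or for graphs that are exactly Ramanujan.

A short path is certified by a few queries, so the adversary method with nonnegative weights cannot go beyond $\tilde O(\sqrt n)$ here~\cite{SS}. This barrier was recently overcome for subgraph detection in the adjacency matrix model~\cite{GZ}. The work closest to ours concerns testing expansion, where Ambainis, Childs and Liu~\cite{ACL} proved a quantum lower bound of $\tilde\Omega(n^{1/4})$, and Kayal, Sen and Szab\'o~\cite{KSS} improved it to $\tilde\Omega(n^{1/3})$. In its simplest form, our method also gives the exponent $1/3$. This yields a quantum counterpart of the Erd\H{o}s-R\'enyi lower bound of~\cite{AGJL}.

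\begin{theorem}\label{thm:er}
Let $s\neq t$ be fixed nodes of an Erd\H{o}s-R\'enyi random graph with edge probability $d/n$, where $d\ge1$. A quantum algorithm making $q$ node-incidence queries outputs a valid $s$-$t$ path of length at most $q$ with probability at most $q^3(d\ln n)^{O(1)}/n+o(1)$.
\end{theorem}

\paragraph{Overview.}
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves the lower bounds.

Our starting point is the lower bound for element distinctness~\cite{AS,Z12}, which treats the size of the range of a random function as a variable. Two obstacles arise for expanders. First, the number of nodes is fixed and known to the algorithm. We get around this by storing a random assignment of node names in quantum memory, as in the compressed oracle method~\cite{Z19,HM}, and then reading it in one basis from one side and in a different basis from the other. The resulting process is unitary, and it lets us vary the size of the graph. Second, a hard instance must keep two balls of nearly linear size apart, using structure at every scale. We deform that structure without changing its spectrum, and gain a factor of almost $\sqrt d$ at each scale. In the end, $q$ queries behave like a polynomial of degree about $q^{3/2}/\sqrt n$. The same trade-off appears in the hardness amplification of Bun and Thaler~\cite{BT}.

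\section{Upper Bounds}\label{sec:upper}
We use the standard Chebyshev bound on distances in expanders, which goes back to~\cite{LPS}.

\begin{lemma}\label{lem:dist}
Any two disjoint nonempty sets $X,Y$ of nodes in an $(n,d,\lambda)$-graph satisfy
\[
(d-1)^{\dist(X,Y)-1}\le\bigl(2n/\sqrt{|X||Y|}\bigr)^{\kappa}.
\]
\end{lemma}
\begin{proof}
Let $A$ be the adjacency matrix, let $m=\dist(X,Y)-1$, and let $T_m$ be the Chebyshev polynomial of degree $m$. We have $|T_m|\le1$ on $[-1,1]$ and $T_m(d/\lambda)\ge\mu^m/2$. Hence
\[
0=\one_X^TT_m(A/\lambda)\one_Y\ge\mu^m|X||Y|/(2n)-\sqrt{|X||Y|}.
\]
Rearrange and raise to the power $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=(2n)^{\kappa/(\kappa+1)}$. If $K\ge n$, run BFS. Otherwise, grow BFS balls $X$ around $s$ and $Y$ around $t$, a full layer at a time, until each has at least $K$ nodes. This takes time $\tilde O(dK)$. If the balls meet, a common node minimizing the sum of the two distances lies on a shortest path.

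If they do not meet, $\dist(s,t)$ is the sum of the two radii and $\dist(X,Y)$. For $j=1,2,\dots$, use Grover search~\cite{BBHT} with error $1/n^2$ to look for a non-backtracking walk of length $j$ that starts in $X$ and ends in $Y$. The first walk found extends to a shortest $s$-$t$ path through the two BFS trees. Lemma~\ref{lem:dist} gives $(d-1)^{j-1}\le(2n/K)^\kappa=K$ for all $j\le\dist(X,Y)$. There are thus $O(\ln n)$ searches, each over $O(d^2K^2)$ walks of length $O(\ln n)$. They take time $\tilde O(dK)$.

For the second claim, run the same algorithm with $K=(4n/\delta)^{\kappa/(\kappa+4)}$ and $Y=\{t\}$. Apply Lemma~\ref{lem:dist} to $X$ and the set of nodes $t$ with $(d-1)^{\dist(X,t)-1}>K^2$. Since $K^2=(4n/(\delta K))^{\kappa/2}$, this set has at most $\delta n$ nodes. For all other $t$, each search is over $O(dK^2)$ walks.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
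A quantum node-incidence query XORs the sorted neighbor list of a node into a register. We first set up a model from which both of our hard distributions are derived. We then treat Erd\H{o}s-R\'enyi graphs, and finally regular expanders. \emph{With high probability} means with probability $1-o(1)$.

\subsection{The Slot Model}
Fix an integer $\Delta\ge\ln n$ and reals $0<\varrho\le\Delta$ and $w_0>0$. Put $\alpha_0=w_0\ln n$. There are $n$ \emph{names}, $n$ \emph{free slots} and at most $n$ \emph{pinned slots}. Any two slots, possibly equal, have at most $\Delta$ potential \emph{links} between them. There is also a finite set of \emph{types}, with weights $\pi$ and a symmetric kernel $\Gamma$ satisfying
\begin{equation}\label{eq:stoch}
\sum_\tau\pi(\tau)=1,\qquad\sum_{\tau'}\pi(\tau')\Gamma(\tau,\tau')=1\quad\text{for every }\tau .
\end{equation}
A \emph{random instance} with parameter $w$ is drawn as follows, with independent choices in each step.
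\begin{enumerate}
\item Each free slot is \emph{active} with type $\tau$ with probability $\pi(\tau)/(nw^2)$, and is otherwise inactive. Pinned slots are active and have fixed types.
\item Each potential link between active slots of types $\tau,\tau'$ is present with probability $\varrho w^2\Gamma(\tau,\tau')$.
\item Each pair of a name and an active free slot is a \emph{tie} with probability $\sin^2\alpha_0$.
\end{enumerate}
Thus about $1/w^2$ free slots are active. We call $(w,\pi,\Gamma)$ \emph{feasible} if $w$ is real and the first two steps define probability distributions.

An \emph{explorer} is a quantum algorithm that accesses an instance as follows. Its workspace includes \emph{flag registers}, initially zero. Each has one qubit for every potential link and every potential tie. Querying a slot XORs the indicator vector of its links and ties into a flag register. Querying a name does the same for its ties if it has at most $\Delta$ of them, and otherwise does nothing. The name or slot to be queried is a function of the basis state of the workspace outside the target register. It may be a free slot $v$ only if some flag in that state, belonging to a link or tie at $v$, equals one. All other gates use flags only as controls. Types are never revealed. We fix an explorer making $T$ queries, and let $\tilde P(w,\pi,\Gamma)$ be its acceptance probability on a random instance.

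We now run the explorer against a more general oracle, specified by a set $E$ of links and an angle $\alpha_v$ for each free slot $v$. The oracle keeps one memory qubit for each pair $(x,v)$ of a name and a free slot, initially $|0\rangle$. These qubits take the place of the ties.
\begin{itemize}
\item To query a name $x$, rotate each qubit $(x,v)$ by the angle $\alpha_v$, answer the query from these qubits, and rotate back.
\item To query a slot $v$, rotate each qubit $(x,v)$ by the angle $\alpha_0$, answer the query from these qubits and $E$, and rotate back.
\end{itemize}
Let $\cP(E,\alpha)$ be the acceptance probability. It lies in $[0,1]$ for all real angles, and it extends to an entire function of the angles.

Let $P(w,\pi,\Gamma)$ be the expectation of $\cP(E,\alpha)$ over steps 1 and 2, where $\alpha_v=w\ln n$ for active $v$ and $\alpha_v=0$ for inactive $v$. Then $0\le P\le1$ for feasible parameters. The expectation is a finite sum, and we use that sum to define $P$ for all complex $w\ne0$ and all complex $\pi,\Gamma$ satisfying~\eqref{eq:stoch}.

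For a set $U$ of potential links and a set $S$ of free slots, let $H_{U,S}$ be the multigraph with edge set $U$ whose nodes are $S$ and the endpoints of $U$. Define
\[
h_{U,S}=\sum_{\tau}\ \prod_{v\text{ free}}\frac{\pi(\tau_v)}{w^2}\prod_{uv\in U}w^2\Gamma(\tau_u,\tau_v),
\]
where $\tau$ ranges over the assignments of types to the free slots of $H_{U,S}$.

\begin{lemma}\label{lem:expand}
We have $P=\sum_{U,S}c_{U,S}(w)h_{U,S}$ for entire functions $c_{U,S}$ that do not depend on $\pi$ or $\Gamma$. If $z$ components of $H_{U,S}$ contain no pinned slot, then $c_{U,S}$ is divisible by $w^{2z}$. If $\cP(E,\cdot)=0$ for all $E\subseteq U$, then $c_{U,S}=0$.
\end{lemma}
\begin{proof}
Expand $\cP$ as a multilinear polynomial in the indicators of the present links and the active free slots. The monomial indexed by $U,S$ has expectation $h_{U,S}$ times powers of $\varrho$ and $n$. Its coefficient is
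\begin{equation}\label{eq:mobius}
\sum_{E\subseteq U}\ \sum_{S'\subseteq S}(-1)^{|U\setminus E|+|S\setminus S'|}\,\cP(E,\,w\ln n\cdot\one_{S'}).
\end{equation}
This proves the first and last claims.

Let $Z$ be a set of free slots that no link of $E$ leaves. Let $V_Z$ be the subspace in which all flags and memory qubits involving $Z$ are zero. It contains the initial state. Suppose that all angles are real and that $\alpha_v=0$ on $Z$. No slot of $Z$ is queried from a state in $V_Z$. Hence every gate preserves $V_Z$, and acts on it independently of the links inside $Z$. Being unitary, every gate also preserves $V_Z^\perp$.

Now differentiate the final state with respect to $\alpha_v$ for some $v\in Z$. Each term inserts one generator of a rotation, which flips a qubit $(x,v)$ and so maps $V_Z$ into $V_Z^\perp$. The final measurement preserves both spaces, so $\partial\cP/\partial\alpha_v=0$. Thus, up to terms of order two in $(\alpha_v)_{v\in Z}$, the function $\cP$ depends neither on these angles nor on the links inside $Z$.

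In~\eqref{eq:mobius}, give each component of $H_{U,S}$ its own copy of the variable $w$. A component $Z$ with no pinned slot contains an element of $U$ or $S$. Summing over the two choices for that element cancels the terms of order zero and one in the variable of $Z$. So~\eqref{eq:mobius} is divisible by the square of each of these $z$ variables.
\end{proof}

Near $w_0$, the function $P$ is close to the true acceptance probability.

\begin{lemma}\label{lem:true}
For feasible parameters, $|P-\tilde P|=O(T\sqrt{n\Delta}\,|w-w_0|\ln n)$.
\end{lemma}
\begin{proof}
Fix the outcome of steps 1 and 2, and give all active free slots a common angle $a$. By the previous proof, inactive slots are never queried. For $a=\alpha_0$, all queries read the memory in the same basis. In that basis the memory is a purification of step 3, so the average acceptance probability is $\tilde P$.

A name query has the form $e^{-aY}Oe^{aY}$, where $Y$ is the sum of the generators of the rotations. The operator $O-I$ is supported on the states in which at most $\Delta$ memory qubits of the name equal one. On these states, the parts of $Y$ that raise and lower the Hamming weight each have norm at most $\sqrt{n(\Delta+1)}$. The derivative of the query in $a$ therefore has norm $O(\sqrt{n\Delta})$. Sum over the $T$ queries.
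\end{proof}

We also need a crude bound for complex parameters.

\begin{lemma}\label{lem:crude}
Suppose that $T\Delta^3|w|^2\le1$, $\sum_\tau|\pi(\tau)|=O(1)$ and $|\Gamma|\le\Delta$, and that there are at most $|w|^{-2}$ pinned slots. Then $|P|\le\exp(O(|w|^{-2}))$.
\end{lemma}
\begin{proof}
Fix the outcome of step 1, and let $m$ be the number of active slots. The rows and columns of a rotation by a complex angle $a$ have squared norm at most $e^{2|a|^2}$. A name query differs from the identity by one term for each of at most $(n+1)^\Delta$ sets of ties. Its norm is therefore at most $1+2(n+1)^\Delta\exp(2m|w|^2\ln^2n)$. Slot queries have norm one.

The expression for $\cP$ contains $2T$ queries. Split each of them according to the name or slot queried. This writes $\cP$ as a sum of $n^{O(T)}$ terms. Each term has absolute value at most $n^{O(T\Delta)}e^{4m}$, and depends only on the links at $2T$ slots.

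Average one term over step 2. The other links sum out to one. At most $2T\Delta m$ links remain, each with a complex probability $p$ satisfying $|p|\le\Delta^2|w|^2$. Since $|p|+|1-p|\le e^{2|p|}$, averaging over them costs a factor of at most $e^{4m}$.

It remains to sum $e^{8m}$ against the absolute weights of step 1. Each free slot contributes a factor $1+O(1/(n|w|^2))$, and each pinned slot a factor $e^8$. As $T\Delta\ln n\le|w|^{-2}$, the lemma follows.
\end{proof}

The last tool is a case of the two-constants theorem (see~\cite{Ransford}). It plays the role of the inequalities of Bernstein and Markov, with $\omega$ in place of the degree.

\begin{lemma}\label{lem:slit}
Let $f$ be analytic with $|f|\le e^\omega$ on $|w|\le W$, where $\omega\ge1$, and let $0\le a\le W/2$.
\begin{enumerate}
\item[(a)] If $|f(w)|\le1$ for all real $w$ with $a\le|w|\le W$, then $\ln|f(w)|\le4\omega\max\{a,|w|\}/W$ on the whole disc.
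\item[(b)] If $|f|\le1$ on $[a,W]$, then $|f(w)-f(a)|=O(\omega^2(w-a)/W)$ for $w\in[a,W]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the disc $|z-z_0|<R$, slit along $[z_0,z_0+R]$. Write $z=z_0+R\zeta^2$ with $\zeta$ in the upper half of the unit disc. The function $g(z)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ is bounded and harmonic. It equals $0$ on the slit and $1$ on the circle, and $g(z)\le2\sqrt{|z-z_0|/R}$.

For (a), take $z_0=a^2$ and $R=W^2-a^2$. The maximum principle gives $\ln|f(w)|\le\omega g(w^2)$ when $|w^2-a^2|<R$, which implies the claim. For the other $w$ the claim is trivial.

For (b), take $z_0=a$ and $R=W/2$. Then $\ln|f|\le\omega g\le2$ on the disc $|w-a|\le W/(2\omega^2)$, and the Schwarz lemma gives the claim there. For larger $w$, use $|f(w)-f(a)|\le2$.
\end{proof}

\subsection{Erd\H{o}s-R\'enyi}
We prove Theorem~\ref{thm:er}, for which we may assume $d\le\sqrt n$. Use a single type and $\Gamma=1$. Put $b=\lceil\ln^2n\rceil$, $w_0^2=b/n$, $\varrho=d/b$ and $\Delta=\lceil d\ln^5n\rceil$. Every slot has $2b$ \emph{seats}, and there is one potential link for each pair of distinct seats.

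Assign $s$ and $t$ to two pinned slots. Assign every other name to a uniformly random slot among those to which it is tied, using random bits held by the explorer. The names assigned to a slot form its \emph{cloud}, and they take its seats in increasing order. Two names are adjacent if the link between their seats is present.

For $w=w_0$, Chernoff bounds show that with high probability every name has a tie, every cloud has at most $2b$ names, and no name or slot has more than $\Delta$ links and ties. Links have probability $d/n$, so the graph is within total variation distance $o(1)$ of the Erd\H{o}s-R\'enyi graph.

The neighbors of a name are determined by the links and ties within constant distance of it. An explorer can thus simulate a node-incidence query. It runs a BFS with a budget of $\Delta^{O(1)}$ queries, each into a fresh flag register, writes the answer, and repeats its queries in reverse order to erase the flags.

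Let the explorer run the given algorithm, and then query the first $q$ nodes of the reported path without erasing. It accepts if the link flags connect the two pinned slots. It makes $T=q\Delta^{O(1)}$ queries, and by Lemma~\ref{lem:true}, the algorithm succeeds with probability at most $P(w_0)+o(1)$.

A component of $H_{U,S}$ with $e$ edges and $v$ free slots contributes $w^{2(e-v)}$ to $h_{U,S}$. Here $e-v$ is at least the number of pinned slots in the component, minus one. Also, $c_{U,S}=0$ unless $U$ connects the pinned slots. By Lemma~\ref{lem:expand}, $P$ is therefore entire and divisible by $w^2$.

Put $W=(T\Delta^3)^{-1/2}$. We may assume $w_0\le W^3$, as otherwise the theorem is trivial. Lemma~\ref{lem:crude} and the maximum principle give $|P|\le\exp(O(W^{-2}))$ on $|w|\le W$. All real $w$ with $w_0\le|w|\le W$ are feasible, so Lemma~\ref{lem:slit}(a) gives $|P|=O(1)$ on $|w|\le W^3$. By the Schwarz lemma,
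\[
P(w_0)=O(w_0^2/W^6)=q^3(d\ln n)^{O(1)}/n.
\]
This proves Theorem~\ref{thm:er}.

\subsection{$d$-Regular Expanders}
We turn to Theorem~\ref{thm:main}. It is convenient to halve $n$ and $d$, so that the final graph has $2n$ nodes and degree $2d$. All implicit constants are absolute and independent of $C$. Suppose that a quantum algorithm makes $q$ queries, where $1\le q\le n^{2/3}/d^C$. Put
\[
b=d^2,\qquad w_0^2=b/n,\qquad\varrho=d/b,\qquad\Delta=d^5,\qquad T=q\Delta^{C_0},
\]
where $C_0$ is a constant large enough for the simulation in Lemma~\ref{lem:graph} below.

Let $k$ be the largest integer with $n/d^{k+3}\ge T\Delta^3$. Put $N_j=n/d^{k+3-j}$ for $0\le j\le k$, and $N_{-1}=0$. For large $C$ we have $k\ge1$. The lower bound on $d$ gives $k^2=O(\ln d)$ and $\ln n=d^{o(1)}$. Note that $w_0^2=1/(dN_k)$. Our two hard distributions will have the parameters $w_0$ and
\[
w_1=\sqrt{w_0^2+d^6/N_k^2}.
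\]

\paragraph{The Types.}
The types are the pairs $(j,\sigma)$ with \emph{level} $j\in\{0,\dots,k\}$ and \emph{sign} $\sigma=\pm1$, and one type $*$ of level $k+1$. Positive types will contain the ball around $s$, and negative types the ball around $t$. There are $r$ pinned slots of each of the types $(0,\pm1)$. Here $r=d(d-1)^{h-3}$, and the integer $h$ is chosen so that $N_0/d^3\le r\le N_0/d^2$.

Given angles $\theta_0,\dots,\theta_k$, let $c_j=\prod_{l<j}\cos\theta_l$. Level $j\le k$ has weight $\pi_j=c_j^2\sin^2\theta_j$, split evenly between the signs, and $\pi(*)=c_{k+1}^2$. For $0\le j\le k$, define functions on the types by
\[
\chi_j=\begin{cases}0&\text{on levels below }j,\\ \cot\theta_j/c_j&\text{on level }j,\\-\tan\theta_j/c_j&\text{on levels above }j,\end{cases}
\qquad
\eta_j=\begin{cases}\sigma/(c_j\sin\theta_j)&\text{on }(j,\sigma),\\0&\text{on other levels.}\end{cases}
\]
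Together with the constant $1$, they form an orthonormal basis for the bilinear form $\sum_\tau\pi(\tau)f(\tau)g(\tau)$. This remains true for complex angles. The kernel is
\begin{equation}\label{eq:kernel}
\Gamma(\tau,\tau')=1+\chi(\tau)^TD\chi(\tau')+\eta(\tau)^TJ\eta(\tau'),
\end{equation}
where $D$ and $J$ are real symmetric matrices \emph{that do not depend on the angles or on $w$}. It satisfies~\eqref{eq:stoch}.

To define $D$, let $\xi_j\in\mathbb R^{k+1}$ have $l$'th coordinate $\sqrt{(N_l-N_{l-1})/N_j}$ for $l\le j$, and zero for $l>j$. Put $\gamma=1-3/d$, and let $D$ be determined by
\[
\xi_j^T(I-D)\xi_l=\gamma\cdot\one[j=l].
\]
The Gram matrix $\xi_j^T\xi_l=d^{-|j-l|/2}$ is within $O(d^{-1/2})$ of the identity in operator norm. Hence $\|D\|=O(d^{-1/2})$.

To define $J$, put $y_j=w^2N_j$ and consider the angles
\[
\theta_j(w)=\arctan\frac{w\sqrt{N_j-N_{j-1}}}{\sqrt{1+y_{j-1}}}.
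\]
For these angles, $c_j^{-2}=1+y_{j-1}$ and $\pi_j=(y_j-y_{j-1})/((1+y_{j-1})(1+y_j))$. Put $f_j=\gamma y_j/(1+y_j)^2$ and $R_j=(1+y_j)/(1+y_{j-1})$. Let $J(w)$ be the symmetric tridiagonal matrix with entries
\begin{align*}
J_{j,j+1}(w)&=\frac{f_j}{\sqrt{\pi_j\pi_{j+1}}}=\frac{\gamma N_j\sqrt{R_{j+1}/R_j}}{\sqrt{(N_j-N_{j-1})(N_{j+1}-N_j)}},\\
J_{jj}(w)&=1-\frac{f_{j-1}+f_j}{\pi_j}=1-\gamma\,\frac{N_j/R_j+N_{j-1}R_j}{N_j-N_{j-1}} .
\end{align*}
The right-hand sides are nonnegative at $w=0$, as $\gamma\le(d-1)/(d+1)$. Differentiating shows that the entries with both indices at most $i$ increase with $w^2$ as long as $y_i\le1$. We set $J=J(w_0)$. Since $y_k=1/d$ at $w_0$, we have $\|J\|=O(d^{-1/2})$.

The two hard distributions use $\theta_j=\theta_j(w)$ for all $j$. To compare them, we need a sequence of larger families. Let $\eps=1/(10k)$, let $W_i=\eps/\sqrt{N_i}$, and let $\cK=\{\theta\in\mathbb C:\eps/2\le|\theta|\le2\eps\}$. In \emph{family $i$}, we require $|w|\le W_i$ and $\theta_j=\theta_j(w)$ for $j\le i$, while the angles $\theta_j\in\cK$ with $j>i$ are free. Write $P_i(w,\theta_{i+1},\dots,\theta_k)$ for the restriction of $P$ to family $i$.

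\begin{lemma}\label{lem:feasible}
Family $k$ is feasible for $w_0\le w\le W_k$. In this family, $\Gamma$ vanishes between levels that differ by more than one, and
\begin{equation}\label{eq:entries}
\Gamma\bigl((j,\sigma),(l,\sigma')\bigr)=\frac{J_{jl}(w)+\sigma\sigma'J_{jl}(w_0)}{\sqrt{\pi_j\pi_l}} .
\end{equation}
Moreover, there is $K_1=O(k^2)$ such that each family $i<k$ is feasible whenever its free angles lie in $[\eps/2,2\eps]$ and $w$ is real with $K_1W_{i+1}\le|w|\le W_i$.
\end{lemma}
\begin{proof}
Consider family $i\le k$ in the stated range, where $|w|\ge w_0$. For functions $f,g$ of the level, let
\[
\cE(f,g)=\sum_\tau\pi(\tau)f(\tau)g(\tau)-\sum_{\tau,\tau'}\pi(\tau)\pi(\tau')\Gamma(\tau,\tau')f(\tau)g(\tau').
\]
This form vanishes when either argument is constant, and has matrix $I-D$ in the basis $\chi$. Let $\one_{\le j}$ be the indicator of the levels up to $j$. For $j\le i$, substituting the angles gives
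\[
(1+y_j)\one_{\le j}=y_j+w\sqrt{N_j}\,\xi_j^T\chi .
\]
Therefore $\cE(\one_{\le j},\one_{\le l})=f_j\one[j=l]$ for $j,l\le i$. Taking differences shows that the first two terms of~\eqref{eq:kernel} sum to $J_{jl}(w)/\sqrt{\pi_j\pi_l}$ on levels $j,l\le i$. This proves~\eqref{eq:entries} for these levels, and these entries are nonnegative because $J_{jl}(w)\ge J_{jl}(w_0)\ge0$.

The indicator $g$ of a level above $i$ is a combination of $1$ and the functions $\xi_l^T\chi$ with $l\ge i$. So $\cE(\one_{\le j},g)=0$ for $j<i$. As $J$ is tridiagonal, $\Gamma$ vanishes between the levels below $i$ and the levels above $i$.

In the remaining entries, $\tau$ has level at least $i$ and $\tau'$ has level above $i$. For $i=k$, these entries are $f_k/(\pi_k\pi(*))$ and $(\pi(*)-f_k)/\pi(*)^2$, which are positive. For $i<k$, recall that the squares of a real orthonormal basis sum to $1/\pi(\tau)$ at $\tau$. Thus
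\[
|\Gamma(\tau,\tau')-1|=O\bigl(1/\sqrt{d\,\pi(\tau)\pi(\tau')}\bigr).
\]
Here $\pi(\tau')=\Omega(\eps^2)$ and $\pi(\tau)=\Omega(y_i)=\Omega(K_1^2\eps^2/d)$. So the right-hand side is at most $1$ for a suitable $K_1=O(\eps^{-2})$.

Finally, $nw^2\ge1$, and every type has $\pi(\tau)=\Omega(w^2N_0)$. The last display holds for all pairs of types, so $w^2\Gamma=O(1/N_0)$. All probabilities are therefore at most one.
\end{proof}

\paragraph{Indistinguishability.}
Changing the angles only changes the basis in which the fixed matrices $D,J$ are written. This is noticed only where $H_{U,S}$ branches, and each branching in a level with a free angle costs a factor of $w$. To state this precisely, let $\cR_m$ be the span of the monomials in $\sin\theta_j$ and $\cos\theta_j$, for $j>i$, in which every exponent lies between $-m$ and $m$.

\begin{lemma}\label{lem:analytic}
The function $P_i$ is analytic in $w$ on the whole disc $|w|\le W_i$. The coefficient of $w^m$ in its Taylor series lies in $\cR_{5m}$.
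\end{lemma}
\begin{proof}
Call a function \emph{good} if it has these two properties. Sums and products of good functions are good. We show that each term in Lemma~\ref{lem:expand} is good.

By~\eqref{eq:stoch}, deleting a free slot of degree one from $H_{U,S}$ does not change $h_{U,S}$. Delete such slots for as long as possible. A tree component with no pinned slot shrinks to a single slot and contributes $w^{-2}$. This is cancelled by a factor $w^2$ of $c_{U,S}$. All other free slots now have degree at least two.

Expand $w^2\Gamma$ on every edge using~\eqref{eq:kernel}. We obtain a combination, with constant coefficients, of products with one factor for each slot. Let $\psi_1,\dots,\psi_e$ be the basis functions at a slot of degree $e$. If the slot is pinned with type $\tau$, its factor is $\prod_aw\psi_a(\tau)$. If it is free, its factor is
\begin{equation}\label{eq:factor}
\sum_\tau\frac{\pi(\tau)}{w^2}\prod_{a=1}^ew\psi_a(\tau).
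\end{equation}
When $\tau$ has level at most $i$, both $\pi(\tau)/w^2$ and $w\psi_a(\tau)$ are analytic and do not involve the free angles. This handles the pinned slots.

For $e=2$, the factor~\eqref{eq:factor} is $0$ or $1$ by orthonormality. For $e\ge3$, it remains to consider the types $\tau$ of level above $i$. For these, $\pi(\tau)$ is an analytic function of $w$ times a monomial in $\cR_2$, and $\psi_a(\tau)$ is an analytic function of $w$ times a monomial in $\cR_1$. The summand is thus $w^{e-2}$ times an analytic function of $w$ times a monomial in $\cR_{e+2}$. It is good because $e+2\le5(e-2)$.
\end{proof}

\begin{lemma}\label{lem:close}
For every explorer with $T$ queries, the true acceptance probabilities in family $k$ satisfy
\[
|\tilde P(w_1)-\tilde P(w_0)|\le d^{O(1)}(q^3/n^2+q/n).
\]
\end{lemma}
\begin{proof}
Let $\omega_i\ge1$ be the least number with $|P_i|\le e^{\omega_i}$ throughout family $i$. By Lemma~\ref{lem:analytic} and the maximum principle, it suffices to check this on $|w|=W_i$. On that circle, $\theta_i(w)\in\cK$.

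In particular, all angles of family $0$ lie in $\cK$ when $|w|=W_0$. Then $\sum_\tau|\pi(\tau)|=O(1)$ and $|\Gamma|\le(2k)^{O(1)}\le\Delta$. Lemma~\ref{lem:crude} gives $\omega_0=O(k^2N_0)$. We claim that for some $K=2^{O(k)}$ and all $i<k$,
\begin{equation}\label{eq:step}
\omega_{i+1}\le4K\omega_i/\sqrt d+1 .
\end{equation}

We first show how to pass from real to complex angles. Let $g\in\cR_{5m}$, and fix all its angles but one, say $\theta$. Put $u=\tan(\theta/2)$. Multiplying $g$ by $(\sin\theta\cos\theta)^{5m}(1+u^2)^{20m}$ gives a polynomial of degree $O(m)$ in $u$. The absolute value of this multiplier varies by a factor $2^{O(m)}$ on $\cK$. Also, $|u|=O(\eps)$ on $\cK$, and $[\eps/2,2\eps]$ is mapped to an interval of length $\Omega(\eps)$. By Chebyshev's bound on the growth of polynomials, the maximum of $|g|$ on $\cK$ is at most $2^{O(m)}$ times its maximum on $[\eps/2,2\eps]$. Repeating this for each angle, we can choose $K=2^{O(k)}$ with $K\ge K_1$ such that
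\begin{equation}\label{eq:extra}
\max_{\cK^{k-i}}|g|\le(K/2)^m\max_{[\eps/2,2\eps]^{k-i}}|g|\qquad\text{for all }m\text{ and }g\in\cR_{5m}.
\end{equation}
Note that $K=d^{o(1)}$, whereas $W_i/W_{i+1}=\sqrt d$.

Let the free angles of family $i$ lie in $[\eps/2,2\eps]$. By Lemmas~\ref{lem:feasible} and~\ref{lem:slit}(a), we have $|P_i|\le e^{\omega'}$ on $|w|=KW_{i+1}$, where $\omega'=4K\omega_i/\sqrt d$. By Cauchy's estimate, the coefficient of $w^m$ is at most $e^{\omega'}(KW_{i+1})^{-m}$ in absolute value. By Lemma~\ref{lem:analytic} and~\eqref{eq:extra}, it is at most $e^{\omega'}(2W_{i+1})^{-m}$ for all free angles in $\cK$.

Summing the series gives $|P_i|\le2e^{\omega'}$ on $|w|=W_{i+1}$. On this circle $\theta_{i+1}(w)\in\cK$, so every value of $P_{i+1}$ there is a value of $P_i$. This proves~\eqref{eq:step}.

Iterating, and using $(4K)^k=d^{O(1)}$ and $N_0\le qd^{O(1)}$, we get
\[
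\omega_k\le d^{O(1)}N_0\sqrt{N_0/N_k}+2\le d^{O(1)}q^{3/2}/\sqrt n+2 .
\]
We have $w_1-w_0\le d^{O(1)}n^{-3/2}$ and $W_k\ge n^{-1/2}$. Lemma~\ref{lem:slit}(b) with $a=w_0$ now bounds $|P_k(w_1)-P_k(w_0)|$ by $d^{O(1)}(q^3/n^2+1/n)$. Passing from $P$ to $\tilde P$ costs $d^{O(1)}q/n$ by Lemma~\ref{lem:true}.
\end{proof}

\paragraph{The Graph.}
It remains to turn an instance into a regular expander, without looking at the types. Every slot has $2b$ seats. Any two seats in distinct slots have two potential links, a \emph{first} and a \emph{second}. Put $\delta=\sqrt d\ln n$. Using additional random bits, we build a graph $G$ in four stages.
\begin{enumerate}
\item Reserve names for two fixed trees of depth $h$, rooted at $s$ and $t$, whose inner nodes have degree $d$. Split the leaves of the tree of $s$ evenly among the pinned slots of type $(0,+1)$, and those of $t$ among the pinned slots of type $(0,-1)$. Each pinned slot gets $(d-1)^2$ leaves. Assign each unreserved name to a uniformly random slot to which it is tied. Define clouds and seats as before, and give each name in a cloud the type of its slot.
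\item Turn each present first link between occupied seats into an edge with probability $1-\delta/d$. Let $\delta_x$ be $d$ minus the resulting degree of $x$.
\item Turn each present second link between nonadjacent names $x,y$ into an edge with probability $(1-d^{-0.1})\delta_x\delta_y/(\delta d)$.
\item Replace every name by two nodes, and every edge by a $K_{2,2}$. Within each cloud, add the lexicographically first simple graph that raises all degrees to $2d$.
\end{enumerate}
We write $s$ and $t$ also for the first copies of the two roots.

\begin{lemma}\label{lem:graph}
Draw an instance from family $k$ with $w\in\{w_0,w_1\}$. With high probability, all four stages can be carried out and the following hold.
\begin{enumerate}
\item[(a)] An explorer can simulate each node-incidence query to $G$ with $\Delta^{O(1)}$ queries.
\item[(b)] $G$ is a $(2n,2d,O(\sqrt d))$-graph.
\item[(c)] If $w=w_0$ then $\dist(s,t)\ge2h+2k+2$, and if $w=w_1$ then $\dist(s,t)\le2h+2k+1$.
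\end{enumerate}
\end{lemma}
\begin{proof}
We use Chernoff bounds and union bounds freely. Each type has $\Omega(N_0)$ active slots in expectation, and $N_0\ge d^{15}$. So with high probability, every name has between $1$ and $\Delta$ ties, and every slot has at most $\Delta$ links and ties. Furthermore, every cloud has between $b/2$ and $2b$ names, and $(1\pm O(1/d))n\pi(\tau)$ names have type $\tau$. The trees have $O(n/d)$ inner nodes.

Condition on the types and the clouds. Links between names in different clouds are then independent, with probabilities $p\Gamma(\tau,\tau')$, where $p=\varrho w^2=(1\pm O(1/d))d/n$. Each of these probabilities is $O(1/(dN_0))$. By~\eqref{eq:stoch}, each name in a cloud has $d\pm O(1)$ first links to other names in expectation, and as many second links.

After stage 2, every name in a cloud has $\delta_x=\delta\pm O(\sqrt{d\ln n})$. The average of $\delta_x$ over each type is $\delta\pm O(1)$. Conditioned on stage 2, the expected number of edges that $x$ gains in stage 3 is thus $(1-d^{-0.1})\delta_x\pm O(1)$. The deviation is at most $d^{1/4+o(1)}$, so $x$ then lacks $d^{0.4+o(1)}$ edges.

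After doubling, each cloud is an independent set of at least $d^2$ nodes whose missing degrees have an even sum. By the Erd\H{o}s-Gallai theorem, stage 4 can be carried out. The neighbors of a node are determined by the random bits and by the links and ties within constant distance of its name. So (a) follows as in the previous subsection.

For (b), we bound the quadratic form of the adjacency matrix after stage 3, at a unit vector $f\perp\one$. The trees contribute $O(\sqrt d)$. Stage 2 has independent edges, and so does stage 3 given stage 2. Such a graph with expected degrees $O(d)$ is within $O(\sqrt d+\sqrt{\ln n})$ of its expectation in operator norm, with high probability~\cite{BvH}. In the two expectations, we may include the pairs that share a cloud or are already adjacent, as their row sums are $O(1)$.

Now split $\Gamma=1+(\Gamma-1)$. The second part contributes $O(d(\|D\|+\|J\|))=O(\sqrt d)$, since at most $2n\pi(\tau)$ names have type $\tau$. In stage 2, the first part contributes at most $p$ times the number of inner tree nodes, which is $O(1)$. In stage 3, it contributes at most
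\[
\frac p{\delta d}\Bigl(\sum_xf_x\delta_x\Bigr)^2\le\frac p{\delta d}\sum_x(\delta_x-\delta)^2=O\Bigl(\frac{d\ln n}{\delta}\Bigr)=O(\sqrt d).
\]
Doubling multiplies the bound by two, and the edges inside the clouds add $d^{0.4+o(1)}$. This proves (b).

For (c), recall that an edge between clouds changes the level by at most one, and that an edge inside a cloud preserves the type. If $w=w_0$, then by~\eqref{eq:entries} no edge joins opposite signs. Every $s$-$t$ path then passes through the type $*$, and has length at least $2(h+k+1)$.

For either value of $w$, let $X_0$ be the set of leaves of the tree of $s$. Let $X_{j+1}$ be the set of names of type $(j+1,+1)$ with a stage 2 edge to $X_j$. Define $Y_j$ in the same way from $t$. By~\eqref{eq:entries}, each potential edge in step $j$ has probability $\Theta(1/(bN_j))$, and there are $\Theta(bN_j)$ names of type $(j,+1)$. So the density of $X_j$ in its type starts at $\Omega(d^{-3})$ and drops by at most a constant factor in each step. Hence $|X_k|,|Y_k|\ge bN_k/d^4$.

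Finally, let $w=w_1$. Then $J_{kk}(w_1)-J_{kk}(w_0)=\Theta(N_k(w_1^2-w_0^2))=\Theta(d^6/N_k)$. By~\eqref{eq:entries}, each pair in $X_k\times Y_k$ is independently a stage 2 edge with probability $\Theta(d^7/(bN_k^2))$. The expected number of such edges is $\Omega(d)$, so there is one with high probability. It gives a path of length $2h+2k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the quantum algorithm computes distances with error at most $1/3$. Let an explorer simulate it on $G$, and accept if the answer is at most $2h+2k+1$. By Lemma~\ref{lem:graph}, this takes at most $T$ queries, and $\tilde P(w_1)-\tilde P(w_0)\ge1/3-o(1)$. Since $q\le n^{2/3}/d^C$, this contradicts Lemma~\ref{lem:close} when $C$ is large.

For the classical bound, we use an edge switching argument as in~\cite{HHRTT}. Run the construction with $q=1$ and $w=w_0$, and fix an outcome $G$ with all the properties established in the proof of Lemma~\ref{lem:graph}. Choose $M=n/d^{O(1)}$ pairs $(x,y)\in X_k\times Y_k$, with all $2M$ names in distinct clouds. Identify each of these names with its first copy. Let $x',y'$ be neighbors of $x,y$ within their own clouds.

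Replace the edges $xx',yy'$ by $xy,x'y'$ for one pair. As $G$ has no edge between opposite signs, the result is simple and regular. Its eigenvalues differ from those of $G$ by at most $2$, and it has $\dist(s,t)\le2h+2k+1$. A correct algorithm running on $G$ must therefore query one of $x,x',y,y'$ with probability at least $1/3$. The $M$ quadruples are disjoint, so it makes at least $M/3$ queries.
\end{proof}

\end{document}
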